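# THE SELF-ADJOINT PART OF A MAXIMAL ACCRETIVE OPERATOR: PRODUCT FORMULAE AND VARIATIONAL PRINCIPLES

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Variational principles of Rayleigh type involve a linear operator $L$ only through the quadratic form $f(u)=\frac12\langle Lu,u\rangle$. For a matrix, this form determines the symmetric part $R=\frac12(L+L^*)$, and Lie's formula

$$\lim_{n\to\infty}\big(e^{-tL^*/n}\,e^{-tL/n}\big)^n=e^{-2tR} \tag{1.1}$$

expresses $R$ in terms of the evolution governed by $L$. For unbounded, maximal accretive operators, (1.1) is known in two main situations. It follows from Trotter, 1959 when $L+L^*$ is essentially self-adjoint on the common domain $D_L\cap D_{L^*}$. It follows from Kato, 1978, with the addendum due to Simon, when $L$ is m-sectorial, in which case $2R$ is the form sum of $L$ and $L^*$.

Auchmuty, 2001 describes unconstrained variational principles for eigenvalues which are based on the convex closure $\bar f$ of $f$. He introduces $\bar f$ without assuming symmetry, finds its subdifferential on $D_L\cap D_{L^*}$ when this space is dense, and then specializes to symmetric operators. This suggests a question. *When $L$ is not symmetric, which eigenproblem do these principles solve, and what has it to do with $L$?*

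There are reasons to doubt that a general answer exists. Arlinskiĭ and Tretter, 2020 construct maximal accretive, non-sectorial operators with $D_L\cap D_{L^*}=\{0\}$. Non-sectorial forms exhibit many degeneracies; see ter Elst, Sauter and Vogt, 2015. The closure $\bar f$ may vanish identically even though $e^{-tL}$ dissipates energy. Moreover, Matolcsi, 2003 proved that a generator which obeys a product formula with every orthogonal projection must come from a closed sectorial form.

Here we shall show that, nevertheless, **(1.1) holds strongly for every maximal accretive operator on a Hilbert space, with $R=\partial\bar f$.** No sector condition, closability or common domain is needed. The alternation need not be periodic: any sequence of switchings between $L$ and $L^*$ which, in the limit, gives them equal shares of each time interval leads to $e^{-tR}$. The equality of the shares cannot be dispensed with. We construct one maximal accretive operator such that, for $a,b>0$, the products $(e^{-bL^*/n}e^{-aL/n})^n$ have a weak limit only if $a=b$.

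Section 2 collects the properties of $\bar f$ that are needed. Section 3 derives an inequality for switched evolutions whose test functions are required to lie in $D_L$ only, even while $L^*$ is acting. This is the main step. The use of convex functionals and variational inequalities to prove product formulae goes back to Kato and Masuda, 1978, where both generators are subdifferentials. The product formulae are proved in section 4, and unequal shares are treated in section 5.

In section 6 the domain of $\bar f$ is assumed to be compactly imbedded. The convergence then holds in operator norm, and in trace norm when the limit is of trace class. Earlier results of this kind concern self-adjoint or holomorphic semigroups; see Neidhardt and Zagrebnov, 1990 and Cachia and Zagrebnov, 2001. Under this compactness assumption, the eigenvalues found by Auchmuty's principles prove to be the initial decay rates of the singular values of $e^{-tL}$. Section 7 applies the results to two boundary value problems.

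## 2 QUADRATIC FORMS OF NON-SELF-ADJOINT OPERATORS

Let $H$ be a real, separable Hilbert space. Complex spaces are included by taking the real part of the inner product. A linear operator $L$ with domain $D_L$ is *accretive* if $\langle Lu,u\rangle\ge0$ on $D_L$. Our basic condition is that $L$ be *maximal accretive*:

$(\mathcal L1)$: $L$ is closed and densely defined, and both $L$ and $L^*$ are accretive.

By the Lumer–Phillips theorem, $(\mathcal L1)$ holds if and only if $L$ is accretive and $L+\lambda I$ is onto for some $\lambda>0$. It is also equivalent to $-L$ generating a strongly continuous contraction semigroup $T(t)=e^{-tL}$; see Engel and Nagel, 2000, section II.3. In this case $L^*$ obeys $(\mathcal L1)$ and $e^{-tL^*}=T(t)^*$.

Put $f(u)=\frac12\langle Lu,u\rangle$ for $u$ in $D_L$, and $f(u)=\infty$ otherwise. This functional is convex. Its *closure*, or largest lower semicontinuous (l.s.c.) minorant, is

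$$\bar f(u)=\min\Big\{\liminf_{k\to\infty}f(u_k):u_k\to u\text{ in }H\Big\}.$$

Let $V=\{u:\bar f(u)<\infty\}$, and define

$$r(u)=2\bar f(u),\qquad \|u\|_V^2=\|u\|^2+r(u)\qquad\text{for }u\text{ in }V.$$

The *defect* of $L$ is the nonnegative function

$$d(u)=\langle Lu,u\rangle-r(u)\qquad\text{for }u\text{ in }D_L. \tag{2.1}$$

The first lemma is a version of the decomposition of a form into regular and singular parts, due to Simon, 1978.

**Lemma 2.1** *Assume $(\mathcal L1)$ holds. Then*

*(i) there is a self-adjoint operator $R\ge0$ such that $V$ is the domain of $R^{1/2}$ and $r(u)=\|R^{1/2}u\|^2$, and*

*(ii) for each $v$ in $V$ there are $v_k$ in $D_L$ with $\|v_k-v\|_V\to0$ and $d(v_k)\to0$.*

PROOF: (i) The functional $r$ is convex and homogeneous of degree 2. Apply the parallelogram law for $f$ to sequences which realize $\bar f(u)$ and $\bar f(v)$. This gives

$$r(u+v)+r(u-v)\le2r(u)+2r(v).$$

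Replacing $u,v$ by $u+v,u-v$ reverses the inequality. Thus $r$ is a quadratic form on the dense subspace $V$. It is l.s.c., hence closed, and (i) is the representation theorem for closed forms.

(ii) Choose $v_k$ in $D_L$ with $v_k\to v$ in $H$ and $r(v_k)+d(v_k)\to r(v)$. Since $r$ is l.s.c., $r(v_k)\to r(v)$ and $d(v_k)\to0$. Also

$$r(v_k-v)=2r(v_k)+2r(v)-r(v_k+v),$$

and the upper limit of the right side is at most $4r(v)-r(2v)=0$. □

We call $R=\partial\bar f$ the *self-adjoint part* of $L$. When $L$ is m-sectorial, $d=0$ and $R$ is the usual real part in the sense of forms.

Write $r(u,v)$ and $d(u,v)$ for the symmetric bilinear forms of $r$ and $d$. Let $V^*$ be the dual of $V$ with respect to $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|_*$. The imbeddings $V\subset H\subset V^*$ are continuous and dense. Define $\mathcal R:V\to V^*$ by $\langle\mathcal Ru,v\rangle=r(u,v)$. Its norm is at most 1.

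**Lemma 2.2** *Assume $(\mathcal L1)$ holds. Then*

*(i) $L$ and $L^*$ have the same self-adjoint part. In particular, $D_{L^*}$ is a dense subspace of $V$ and*

$$\langle L^*u,u\rangle\ge r(u)\qquad\text{for all }u\text{ in }D_{L^*}; \tag{2.2}$$

*(ii) a vector $v$ in $D_L$ lies in $D_{L^*}$ if and only if $v$ is in $D_R$ and $d(v)=0$. In this case $2Rv=Lv+L^*v$.*

PROOF: (i) Let $R_m=\min(R,m)$ be defined by the spectral theorem. The operator $L-R_m$ is accretive, from (2.1). For $\lambda>m$, the operator $L-R_m+\lambda I$ is onto by a Neumann series, since $\|(L+\lambda I)^{-1}\|\le1/\lambda$. So $L-R_m$ obeys $(\mathcal L1)$, and its adjoint $L^*-R_m$ is accretive.

Let $m\to\infty$ to obtain $D_{L^*}\subset V$ and (2.2). Hence the closure of the form of $L^*$ is at least $\bar f$. Interchanging $L$ and $L^*$ gives equality.

(ii) For $h,v$ in $D_L$,

$$\langle Lh,v\rangle+\langle h,Lv\rangle=2r(h,v)+2d(h,v),\qquad d(h,v)^2\le d(h)\,d(v). \tag{2.3}$$

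If $v$ is in $D_R$ and $d(v)=0$, this shows that $v$ is in $D_{L^*}$ and $L^*v=2Rv-Lv$.

Conversely, let $v$ be in $D_L\cap D_{L^*}$. Take $h=v_k$ from lemma 2.1(ii) in (2.3) and pass to the limit. This gives $d(v)=0$, as in lemma 1.2.2 of Auchmuty, 2001. Thus $2r(h,v)=\langle h,Lv+L^*v\rangle$ for all $h$ in a dense subspace of $V$, so $v$ is in $D_R$. □

## 3 ENERGY INEQUALITIES FOR SWITCHED EVOLUTIONS

A *signal* is a step function $\sigma:[0,\infty)\to\{-1,1\}$ with finitely many jumps in each bounded interval. Consider the problem

$$\dot u=-Lu\ \text{ when }\sigma=1,\qquad \dot u=-L^*u\ \text{ when }\sigma=-1,\qquad u(0)=x.$$

Its solution is defined to be $u(t)=U_\sigma(t)x$. Here $U_\sigma(t)$ is a product with one factor, $T(s)$ or $T(s)^*$, for each interval of constancy of $\sigma$ in $[0,t]$. The number $s$ is the length of that interval, and later factors stand on the left.

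Fix $\tau>0$, and let $X$ be the Banach space $C([0,\tau];H)\cap L^2(0,\tau;V)$ with the norm

$$\|w\|_X^2=\max_{0\le t\le\tau}\Big(\|w(t)\|^2+\int_0^tr(w)\,ds\Big).$$

A *test function* is a polynomial in $t$ with coefficients in $D_L$.

**Lemma 3.1** *Assume $(\mathcal L1)$ holds, $\sigma$ is a signal, $x$ is in $H$ and $u=U_\sigma(\cdot)x$. Then*

*(i) $u$ is in $X$ and $\|u\|_X\le\|x\|$;*

*(ii) if $v$ is a test function, $w=u-v$ and $0\le t\le\tau$, then*

$$\|w(t)\|^2+2\int_0^tr(w)\,ds\le\|w(0)\|^2+\int_0^t\Big[(1-\sigma)d(v)-2\big\langle\dot v+\sigma Lv+(1-\sigma)\mathcal Rv,\,w\big\rangle\Big]ds; \tag{3.1}$$

*(iii) for $h$ in $D_L$ and $0\le s\le t$,*

$$|\langle u(t)-u(s),h\rangle|\le\|x\|\Big((t-s)\|Lh\|+\sqrt{2(t-s)\langle Lh,h\rangle}\Big). \tag{3.2}$$

PROOF: (i)–(ii) Inequalities of the form (3.1) on consecutive intervals may be added, so it suffices to treat a constant signal. Suppose first that $x$ is in the domain of the operator which is acting. Then $u$ is a classical solution, and it is continuous with values in $V$.

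When $\sigma=1$, $w(t)$ is in $D_L$ and

$$\tfrac12\tfrac{d}{dt}\|w\|^2=-\langle Lw,w\rangle-\langle\dot v+Lv,w\rangle\le-r(w)-\langle\dot v+Lv,w\rangle .$$

When $\sigma=-1$, $u(t)$ is in $D_{L^*}$, so $\langle L^*u,v\rangle=\langle u,Lv\rangle$. Using (2.2), and then $r(u)=r(w)+2r(v,w)+r(v)$,

$$\begin{aligned}
\tfrac12\tfrac{d}{dt}\|w\|^2&=-\langle L^*u,u\rangle+\langle u,Lv\rangle-\langle\dot v,w\rangle\\
&\le-r(u)+\langle Lv,v\rangle-\langle\dot v-Lv,w\rangle\\
&=-r(w)+d(v)-\langle\dot v-Lv+2\mathcal Rv,w\rangle .
\end{aligned}$$

Integration gives (3.1) in both cases. The choice $v=0$ shows that $x\mapsto u$ is a contraction from $H$ to $X$. Both sides of (3.1) are continuous in $u\in X$, so (3.1) extends to all $x$ in $H$. For a general signal, (i) again follows by taking $v=0$.

(iii) We claim that, for each $\epsilon>0$,

$$|\langle u(t)-u(s),h\rangle|\le\int_s^t\big(\|u\|\,\|Lh\|+\epsilon^{-1}\langle Lh,h\rangle\big)+\frac\epsilon2\big(\|u(s)\|^2-\|u(t)\|^2\big). \tag{3.3}$$

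As before, it suffices to consider classical solutions with $\sigma$ constant. When $\sigma=-1$, the derivative of $\langle u,h\rangle$ is $-\langle u,Lh\rangle$, and (3.3) follows. When $\sigma=1$, it is $-\langle Lu,h\rangle$. Schwarz' inequality for the nonnegative form $f$ yields

$$|\langle Lu,h\rangle+\langle u,Lh\rangle|\le\epsilon\langle Lu,u\rangle+\epsilon^{-1}\langle Lh,h\rangle .$$

Since $2\langle Lu,u\rangle=-\frac{d}{dt}\|u\|^2$, this gives (3.3). Now use $\|u\|\le\|x\|$ and minimize over $\epsilon$. □

A sequence of signals $\{\sigma_n\}$ is said to have *mean* $\theta$ if

$$\lim_{n\to\infty}\int_0^t\sigma_n\,ds=\theta t\qquad\text{for every }t>0.$$

These integrals are 1-Lipschitz in $t$, so the convergence is uniform on $[0,\tau]$. For $x$ in $H$ and a test function $v$, define

$$\mathcal E_\theta(v;x)=\|x-v(0)\|^2+\int_0^\tau\Big[\|\dot v+\theta Lv+(1-\theta)\mathcal Rv\|_*^2+(1-\theta)\,d(v)\Big]dt. \tag{3.4}$$

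**Theorem 3.2** *Assume $(\mathcal L1)$ holds and $\{\sigma_n\}$ has mean $\theta$. Then, for each $x$ in $H$ and each test function $v$,*

$$\limsup_{n\to\infty}\|U_{\sigma_n}(\cdot)x-v\|_X^2\le e^{\tau}\,\mathcal E_\theta(v;x). \tag{3.5}$$

PROOF: Let $w_n=U_{\sigma_n}(\cdot)x-v$, $\rho=\dot v+\theta Lv+(1-\theta)\mathcal Rv$ and $g=Lv-\mathcal Rv$. The integrand on the right of (3.1) equals

$$(1-\theta)d(v)-2\langle\rho,w_n\rangle-(\sigma_n-\theta)\big[d(v)+2\langle g,w_n\rangle\big].$$

Since $2|\langle\rho,w_n\rangle|\le\|\rho\|_*^2+\|w_n\|^2+r(w_n)$, we obtain

$$\|w_n(t)\|^2+\int_0^tr(w_n)\,ds\le\mathcal E_\theta(v;x)+\eta_n+\int_0^t\|w_n\|^2ds,$$

where

$$\eta_n=\max_{0\le t\le\tau}\Big|\int_0^t(\sigma_n-\theta)\big[d(v)+2\langle g,w_n\rangle\big]ds\Big|.$$

By Gronwall's inequality, it remains to show that $\eta_n\to0$.

The $w_n$ are bounded in $L^2(0,\tau;V)$, the function $g$ is a polynomial with coefficients in $V^*$, and $D_L$ is dense in $V^*$. So $g$ may be replaced in $\eta_n$ by a test function, with an error which is arbitrarily small uniformly in $n$. After this replacement, lemma 3.1(iii) shows that the functions $\phi_n=d(v)+2\langle g,w_n\rangle$ have a common bound $C$ and a common modulus of continuity $\kappa$ on $[0,\tau]$.

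Let $\delta_n=\max_{t\le\tau}|\int_0^t(\sigma_n-\theta)\,ds|$. Divide $[0,t]$ into $m$ equal intervals and, on each of them, replace $\phi_n$ by its value at the left endpoint. This gives

$$\Big|\int_0^t(\sigma_n-\theta)\phi_n\,ds\Big|\le2mC\delta_n+2\tau\kappa(\tau/m).$$

Let $n\to\infty$, and then $m\to\infty$. □

## 4 PRODUCT FORMULAE FOR THE SELF-ADJOINT PART

Lemma 2.1(ii) provides test functions of small defect, but it gives no control of $Lv$. When $\theta=0$, the term $Lv$ is absent from (3.4). This leads to our main result.

**Theorem 4.1** *Assume $(\mathcal L1)$ holds and $\{\sigma_n\}$ has mean 0. Then, for every $x$ in $H$ and $\tau>0$,*

$$U_{\sigma_n}(t)x\longrightarrow e^{-tR}x\qquad\text{as }n\to\infty,$$

*in $H$ uniformly for $0\le t\le\tau$, and also in $L^2(0,\tau;V)$.*

PROOF: Put $z(t)=e^{-tR}x$. The maps $x\mapsto z$ and $x\mapsto U_{\sigma_n}(\cdot)x$ are contractions from $H$ to $X$, so we may assume that $x$ is in the domain of $R^2$. Then $z$ is in $C^1([0,\tau];V)$ and $\dot z+\mathcal Rz=0$.

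By Weierstrass' theorem, $z$ is a limit in $C^1([0,\tau];V)$ of polynomials with coefficients in $V$. Approximate each coefficient as in lemma 2.1(ii). Since $d^{1/2}$ is a seminorm, this yields test functions $v_k$ with

$$v_k\to z\ \text{ in }C^1([0,\tau];V),\qquad\max_{0\le t\le\tau}d(v_k(t))\to0.$$

Hence $\mathcal E_0(v_k;x)\to0$ and $\|v_k-z\|_X\to0$. From (3.5),

$$\limsup_{n\to\infty}\|U_{\sigma_n}(\cdot)x-z\|_X\le\big(e^\tau\mathcal E_0(v_k;x)\big)^{1/2}+\|v_k-z\|_X .$$

Let $k\to\infty$ to obtain the result. □

**Corollary 4.2** *Assume $(\mathcal L1)$ holds and $t>0$. Then, in the strong operator topology,*

$$e^{-2tR}=\lim_{n\to\infty}\big(e^{-tL^*/n}e^{-tL/n}\big)^n=\lim_{n\to\infty}\Big[\big(I+\tfrac tnL^*\big)^{-1}\big(I+\tfrac tnL\big)^{-1}\Big]^n .$$

PROOF: Let $\sigma$ take the values $1,-1,1,\dots$ on consecutive intervals of lengths $\xi_1,\xi_2,\dots$. Put $\sigma_n(s)=\sigma(ns/t)$ and $t_n=\frac tn(\xi_1+\dots+\xi_{2n})$. When every $\xi_j=1$, the first product is $U_{\sigma_n}(2t)$ and the theorem applies.

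Now let the $\xi_j$ be independent exponential random variables with expectation 1. By the strong law of large numbers, almost surely $\{\sigma_n\}$ is a sequence of signals of mean 0 and $t_n\to2t$. So $U_{\sigma_n}(t_n)x\to e^{-2tR}x$ almost surely. The expectation of $T(s\xi_j)$ is $(I+sL)^{-1}$. By independence, the expectation of $U_{\sigma_n}(t_n)x$ is the second product applied to $x$. The result follows by bounded convergence. □

Up to a shift, the condition $(\mathcal L1)$ is also necessary.

**Corollary 4.3** *Let $-L$ generate a strongly continuous semigroup $T$ on $H$, and let $t>0$. Then $(T(t/n)^*T(t/n))^n$ converges strongly if and only if $L+\omega I$ is accretive for some real $\omega$.*

PROOF: If $L+\omega I$ is accretive then it obeys $(\mathcal L1)$, and corollary 4.2 applies to it.

Conversely, the $n$-th product has norm $\|T(t/n)\|^{2n}$. If the products converge, these norms are bounded by $e^{2\omega t}$ for some $\omega$. Then, for $u$ in $D_L$,

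$$\langle Lu,u\rangle=\lim_{n\to\infty}\tfrac nt\langle u-T(t/n)u,u\rangle\ge-\omega\|u\|^2. \qquad\square$$

Corollary 4.2 shows that any closed set which is invariant under all $T(t)$ and $T(t)^*$ is invariant under $e^{-tR}$. In particular, if $H$ is an $L^2$ space and both semigroups preserve $\{u:0\le u\le1\}$, then $r$ is a symmetric Dirichlet form. This gives a meaning, without a sector condition, to the additive reversibilization that is familiar for finite Markov chains; see Fill, 1991.

## 5 UNEQUALLY WEIGHTED PRODUCTS

We now consider signals of mean $\theta\ne0$. Interchanging $L$ and $L^*$ changes the sign of $\theta$, so the positive result is stated for $0<\theta\le1$.

The expected limit has the formal generator $-[\theta L+(1-\theta)R]$. It may be defined by a construction which is standard for generalized Dirichlet forms; see Stannat, 1999. Regard $L$ as an operator from $D_L\subset V$ to $V^*$. It is closable, because $D_{L^*}$ is dense in $V$. Let $\mathcal L$ be its closure, and let $W$ be the domain of $\mathcal L$ with the graph norm. Define $L_\theta$ to be the restriction of $\theta\mathcal L+(1-\theta)\mathcal R$ to those vectors of $W$ that it maps into $H$.

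**Theorem 5.1** *Assume $(\mathcal L1)$ holds and $0<\theta\le1$. Then*

*(i) $L_\theta$ obeys $(\mathcal L1)$, and $L_1=L$;*

*(ii) if $\{\sigma_n\}$ has mean $\theta$, and either $\theta=1$ or $d=0$ on $D_L$, then $U_{\sigma_n}(t)x\to e^{-tL_\theta}x$ in the norm of $X$, for every $x$ in $H$.*

PROOF: (i) By continuity, $\langle\mathcal Lv,v\rangle\ge r(v)$ on $W$. So, for $c\ge0$, the closed operator $S_c=I+\theta\mathcal L+c\mathcal R$ obeys $\|S_cv\|_*\ge\theta\|v\|_V$. The range of $S_0$ is therefore closed. It contains $H$, so it equals $V^*$. If $S_c$ is onto, a Neumann series shows that $S_{c'}$ is onto for $c\le c'<c+\theta$. Hence $S_{1-\theta}$ is onto $V^*$, and $I+L_\theta$ is onto $H$.

Since $\langle L_\theta v,v\rangle\ge r(v)$, the operator $L_\theta$ obeys $(\mathcal L1)$. Finally $L_1$ is an accretive extension of $L$, so it equals $L$.

(ii) Put $z(t)=e^{-tL_\theta}x$. The last inequality gives $\|z\|_X\le\|x\|$, so we may assume that $x$ is in the domain of $L_\theta^2$. The estimate for $S_{1-\theta}$ shows that the domain of $L_\theta$ is continuously imbedded in $W$. Thus $z$ is in $C^1([0,\tau];W)$.

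As $D_L$ is dense in $W$, there are test functions $v_k$ converging to $z$ in $C^1([0,\tau];W)$. By hypothesis $(1-\theta)d(v_k)=0$, so $\mathcal E_\theta(v_k;x)\to0$. Conclude as in theorem 4.1. □

The condition on $d$ cannot be omitted for any $\theta$ in $(0,1)$. Our example is built from skew Jacobi matrices which lose energy at infinity, as do the cascade models of Mattingly, Suidan and Vanden-Eijnden, 2007. For other pairs of generators, failures of Trotter's formula are described in Chernoff, 1974.

Let $\{e_k\}$ be the standard basis of $\ell^2$ and $H_k$ the span of $e_1,\dots,e_k$. Fix an integer $\Lambda\ge2$, and put

$$\omega_1=1,\qquad\omega_{k+1}=\Lambda\,\omega_k^9 .$$

Let $J_k$ be the skew tridiagonal matrix on $H_k$ whose $(j,j+1)$ entry is $\omega_j\omega_{j+1}$. Let $P_k$ be the orthogonal projection onto the span of $e_k$. For real $\alpha$ and $\beta>0$, define the accretive matrix

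$$M_k(\alpha,\beta)=\alpha J_k+\beta\omega_k^2P_k .$$

Its norm is at most $(2|\alpha|+\beta)\omega_k^2$. The next lemma says that eliminating the last coordinate replaces $\beta$ by $\alpha^2/\beta$.

**Lemma 5.2** *Let $\alpha\ne0$ and $\beta>0$. There is a constant $C$, depending only on $\alpha$ and $\beta$, such that for $m\ge k$, $t\ge0$ and $x$ in $H_k$,*

$$\big\|e^{-tM_m(\alpha,\beta)}x-e^{-tM_k(\alpha,\tilde\beta)}x\big\|\le C(1+t)\Lambda^{-1}\omega_k^{-6}\|x\|. \tag{5.1}$$

*Here $\tilde\beta=\beta$ when $m-k$ is even, and $\tilde\beta=\alpha^2/\beta$ when $m-k$ is odd.*

PROOF: First let $m=k+1$. Write $M=M_{k+1}(\alpha,\beta)$ and $M'=M_k(\alpha,\alpha^2/\beta)$. Define

$$y(t)=e^{-tM'}x,\qquad\zeta(t)=\frac{\alpha\,\omega_k}{\beta\,\omega_{k+1}}\langle y(t),e_k\rangle,\qquad z=y+\zeta e_{k+1}.$$

Then

$$Mz=\alpha J_ky+\alpha\omega_k\omega_{k+1}\zeta\,e_k+\big(\beta\omega_{k+1}^2\zeta-\alpha\omega_k\omega_{k+1}\langle y,e_k\rangle\big)e_{k+1}=M'y,$$

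so $\dot z+Mz=\dot\zeta e_{k+1}$. Since $e^{-tM}$ and $e^{-tM'}$ are contractions, Duhamel's formula yields

$$\|e^{-tM}x-y(t)\|\le|\zeta(0)|+|\zeta(t)|+\int_0^t|\dot\zeta|\,ds\le\frac{|\alpha|\,\omega_k}{\beta\,\omega_{k+1}}\big(2+t\|M'\|\big)\|x\|.$$

This gives (5.1) in this case, as $\omega_k^3/\omega_{k+1}=\Lambda^{-1}\omega_k^{-6}$.

The map $\beta\mapsto\alpha^2/\beta$ is an involution, so only two constants occur when this step is repeated. The general case follows by summation, since $\sum_{j\ge k}\omega_j^{-6}\le2\omega_k^{-6}$. □

**Theorem 5.3** *There is an operator $L$ obeying $(\mathcal L1)$, with $D_L\cap D_{L^*}$ dense and $R=0$, which has the following property. Whenever $a,b>0$ and $a\ne b$, the sequence*

$$Q_n=\big(e^{-bL^*/n}e^{-aL/n}\big)^n$$

*has no limit in the weak operator topology.*

PROOF: Fix $\Lambda$ and put $B_k=M_k(1,1)$, so that $B_k^*=M_k(-1,1)$. Extend $e^{-tB_k}$ and its adjoint by zero on $H_k^\perp$. When $\alpha=\pm1$ and $\beta=1$, one has $\tilde\beta=1$ in (5.1). So these two sequences of contractions converge strongly, uniformly for bounded $t$. Their limits are a strongly continuous contraction semigroup $T_\Lambda(t)=e^{-tL^{(\Lambda)}}$ on $\ell^2$ and its adjoint. Moreover, for $x$ in $H_k$,

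$$\|T_\Lambda(t)x-e^{-tB_k}x\|+\|T_\Lambda(t)^*x-e^{-tB_k^*}x\|\le C(1+t)\,\omega_k^{-6}\|x\|. \tag{5.2}$$

Let $Q_n^{(\Lambda)}$ be the product formed from $L^{(\Lambda)}$, and take $n=n_k=\omega_k^5$. Replace its $2n$ factors by the corresponding matrix exponentials one at a time, starting from the right. Then (5.2) gives

$$\big\|Q^{(\Lambda)}_ne_1-\big(e^{-bB_k^*/n}e^{-aB_k/n}\big)^ne_1\big\|\le2C(1+a+b)\,\omega_k^{-1}.$$

For accretive matrices $E$ and $F$, Taylor's formula gives $\|e^{-F}e^{-E}-e^{-E-F}\|\le(\|E\|+\|F\|)^2$. Since $\|B_k\|\le3\omega_k^2$, it follows that

$$\big\|\big(e^{-bB_k^*/n}e^{-aB_k/n}\big)^n-e^{-aB_k-bB_k^*}\big\|\le9(a+b)^2\,\omega_k^{-1}.$$

Now $aB_k+bB_k^*=M_k(\alpha,\beta)$ with $\alpha=a-b\ne0$ and $\beta=a+b$, while $M_1(\alpha,\tilde\beta)$ is the scalar $\tilde\beta$. Use (5.1) to pass from $H_k$ to $H_1$. There is a constant $C'$, depending only on $a$ and $b$, such that

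$$\limsup_{k\text{ odd}}\big|\langle Q^{(\Lambda)}_{n_k}e_1,e_1\rangle-e^{-\beta}\big|\le\frac{C'}\Lambda,\qquad\limsup_{k\text{ even}}\big|\langle Q^{(\Lambda)}_{n_k}e_1,e_1\rangle-e^{-\alpha^2/\beta}\big|\le\frac{C'}\Lambda .$$

As $ab>0$, one has $\alpha^2/\beta<\beta$. So $\langle Q_n^{(\Lambda)}e_1,e_1\rangle$ diverges once $\Lambda$ is large enough. Let $L$ be the orthogonal direct sum of the $L^{(\Lambda)}$ over all $\Lambda\ge2$. Then $Q_n$ has no weak limit for any pair $a\neq b$.

Finally, if $x$ is in $H_j$ and $k>j$, then $B_kx=-B_k^*x=J_{j+1}x$. Pass to the limit in the identity $e^{-tB_k}x-x=-\int_0^te^{-sB_k}B_kx\,ds$ and in its analogue for $B_k^*$. This shows that $x$ lies in the domains of $L^{(\Lambda)}$ and its adjoint, and that $\langle L^{(\Lambda)}x,x\rangle=0$. Hence $D_L\cap D_{L^*}$ is dense and $f$ vanishes on a dense set, so $R=0$. □

The product $Q_n$ equals $U_{\sigma_n}(a+b)$ for periodic signals of mean $(a-b)/(a+b)$. Theorems 4.1, 5.1 and 5.3 thus combine as follows.

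**Corollary 5.4** *Let $-1\le\theta\le1$. The operators $U_{\sigma_n}(t)$ converge strongly for every $L$ obeying $(\mathcal L1)$, every sequence of signals of mean $\theta$ and every $t>0$ if and only if $\theta$ is $-1$, $0$ or $1$.*

## 6 SINGULAR VALUES, VARIATIONAL PRINCIPLES AND MORSE INDICES

In this section we shall also require

$(\mathcal L2)$: $H$ is infinite dimensional and the imbedding of $V$ in $H$ is compact.

Then $R$ has an orthonormal basis of eigenvectors $\psi_j$, with eigenvalues $0\le\lambda_1\le\lambda_2\le\cdots$ tending to infinity. The singular values of a compact operator $U$ are written $s_1(U)\ge s_2(U)\ge\cdots$.

The next lemma uses the classical trace formula for the evolution of volumes; see Temam, 1997, chapter V.

**Lemma 6.1** *Assume $(\mathcal L1)$–$(\mathcal L2)$ hold, $\sigma$ is a signal and $t>0$. Then $U_\sigma(t)$ is compact and, for $k\ge1$ and $\nu>0$,*

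$$\sum_{j=1}^ks_j(U_\sigma(t))^\nu\le\sum_{j=1}^ke^{-\nu t\lambda_j}. \tag{6.1}$$

PROOF: Let $x_1,\dots,x_k$ be in $D_L$, and let $G(t)$ be the Gram determinant of the vectors $T(t)x_j$. Where $G(t)>0$, choose an orthonormal basis $\phi_1,\dots,\phi_k$ of their span. By (2.1) and Ky Fan's principle,

$$\dot G=-2G\sum_{j=1}^k\langle L\phi_j,\phi_j\rangle\le-2(\lambda_1+\dots+\lambda_k)\,G.$$

Where $G=0$, also $\dot G=0$. By density, $T(t)$ multiplies $k$-dimensional volumes by at most $e^{-t(\lambda_1+\dots+\lambda_k)}$. Lemma 2.2(i) gives the same bound for $T(t)^*$, so it holds for $U_\sigma(t)$.

A non-compact operator is bounded below by some $c>0$ on an infinite dimensional subspace. For $U_\sigma(t)$ this would give $c^k\le e^{-t(\lambda_1+\dots+\lambda_k)}$ for all $k$, which is impossible as $\lambda_j\to\infty$. Thus $U_\sigma(t)$ is compact.

Applying the volume bound to its singular vectors gives $\prod_{j\le k}s_j\le\prod_{j\le k}e^{-t\lambda_j}$ for all $k$. Such inequalities for products imply (6.1), by Weyl's majorization lemma; see Simon, 2005, chapter 1. □

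**Theorem 6.2** *Assume $(\mathcal L1)$–$(\mathcal L2)$ hold.*

*(i) If $\{\sigma_n\}$ has mean 0, then $U_{\sigma_n}(t)\to e^{-tR}$ in operator norm, uniformly on compact subsets of $(0,\infty)$. The convergence is in trace norm at each $t$ for which $\sum_je^{-t\lambda_j}<\infty$.*

*(ii) For each $j$,*

$$\lambda_j=\lim_{t\to0^+}-\frac1t\log s_j\big(e^{-tL}\big). \tag{6.2}$$

*(iii) If $x_t$ is a unit eigenvector of $T(t)^*T(t)$ for the eigenvalue $s_j(T(t))^2$, then the distance from $x_t$ to the null space of $R-\lambda_jI$ tends to 0 as $t\to0^+$.*

PROOF: (i) Write $U_n=U_{\sigma_n}(t)$, where $0<t_0\le t\le\tau$. Let $y$ be a unit vector orthogonal to $\psi_1,\dots,\psi_k$. By Ky Fan's principle and (6.1),

$$\|U_ny\|^2+\sum_{j=1}^k\|U_n\psi_j\|^2\le\sum_{j=1}^{k+1}e^{-2t\lambda_j}.$$

From theorem 4.1, $U_n\psi_j\to e^{-t\lambda_j}\psi_j$ uniformly in $t$. Hence $\|U_ny\|^2\le e^{-2t\lambda_{k+1}}+o(1)$ uniformly in $y$ and $t$, and

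$$\limsup_{n\to\infty}\ \sup_{t_0\le t\le\tau}\|U_n-e^{-tR}\|\le2e^{-t_0\lambda_{k+1}}.$$

Let $k\to\infty$ to obtain convergence in operator norm.

Consequently $s_j(U_n)\to e^{-t\lambda_j}$ for each $j$. When $e^{-tR}$ is of trace class, (6.1) and Fatou's lemma show that the trace norms of the $U_n$ converge to that of $e^{-tR}$. Convergence in operator norm together with convergence of the trace norms implies convergence in trace norm, by Grümm's theorem; see Simon, 2005, theorem 2.19.

(ii)–(iii) Let $t_n\to0^+$, and let $m_n$ be the integer part of $1/(2t_n)$. The signals which change sign at each multiple of $t_n$ have mean 0, and $2m_nt_n\to1$. So (i) gives

$$\big(T(t_n)^*T(t_n)\big)^{m_n}\to e^{-R}\qquad\text{in operator norm.}$$

Thus $s_j(T(t_n))^{2m_n}\to e^{-\lambda_j}$, which is (6.2). Also $(e^{-R}-e^{-\lambda_j}I)x_{t_n}\to0$. This implies (iii), as $e^{-\lambda_j}$ is an isolated point of the spectrum of $e^{-R}$. □

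We can now describe the variational principles. For $2<p<\infty$ and $\mu>0$, Auchmuty's functional for $L$ is

$$\mathcal F(u;\mu)=\tfrac12\langle Lu,u\rangle+\tfrac1p\|u\|^p-\tfrac\mu2\|u\|^2\qquad\text{for }u\text{ in }D_L .$$

Its closure $\overline{\mathcal F}$ is the functional on $V$ obtained by replacing the first term by $\bar f(u)$. The *Morse index* of a critical point of $\overline{\mathcal F}$ is the largest dimension of a subspace on which the second derivative is negative definite. Put $q=(p-2)^{-1}$.

**Theorem 6.3** *Assume $(\mathcal L1)$–$(\mathcal L2)$ hold, so that the $\lambda_j$ are given by (6.2).*

*(i) The nonzero critical points of $\overline{\mathcal F}(\cdot;\mu)$ are the vectors $(\mu-\lambda_j)^q\psi$, where $\lambda_j<\mu$, $\|\psi\|=1$ and $R\psi=\lambda_j\psi$. The Morse index of such a point is the number of $i$ with $\lambda_i<\lambda_j$.*

*(ii) If $\mu$ is not one of the $\lambda_j$ then, for all small $t>0$, the Morse index of 0 equals the number of singular values of $e^{-tL}$ which exceed $e^{-\mu t}$.*

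*(iii) One has*

$$\inf_{u\in D_L}\mathcal F(u;\mu)=-\big(\tfrac12-\tfrac1p\big)\max(\mu-\lambda_1,0)^{pq}. \tag{6.3}$$

*When $\mu>\lambda_1$, this infimum is attained if and only if some eigenvector of $R$ for $\lambda_1$ lies in $D_L\cap D_{L^*}$.*

PROOF: The functional $\overline{\mathcal F}(\cdot;\mu)$ is that of Auchmuty, 2001 for the self-adjoint, positive definite operator $R+I$ and the parameter $\mu+1$. His theorems 1.4.1 and 1.5.2 give (i). They also show that the index of 0 is the number of $\lambda_j$ below $\mu$, so (ii) follows from (6.2).

By the same theorems, the minimum of $\overline{\mathcal F}$ is the right side of (6.3). For $\mu>\lambda_1$ it is attained exactly at the critical points belonging to $\lambda_1$. Now $\mathcal F=\overline{\mathcal F}+\frac12d$ on $D_L$, so lemma 2.1(ii) gives (6.3). A vector $v$ in $D_L$ attains this infimum if and only if it minimizes $\overline{\mathcal F}$ and $d(v)=0$. The last assertion then follows from lemma 2.2(ii). □

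## 7 LINEAR, NON-SELF-ADJOINT BOUNDARY VALUE PROBLEMS

Let $\Omega$ be a bounded open set in $\mathbb R^N$ and $H=L^2(\Omega)$. Consider the Dirichlet problem for the expression $-\operatorname{div}((A+K)\nabla u)$, where

(E1): $A(x)$ is a bounded, measurable, symmetric and uniformly positive definite matrix, and

(E2): $K(x)$ is a skew-symmetric matrix with entries in $L^2(\Omega)$.

This describes diffusion in an incompressible flow with stream matrix $K$, and passing to the adjoint reverses the flow. When $K$ is unbounded, weak solutions need not be unique and need not obey the energy identity; see Zhikov, 2004.

We call $L$ a *realization* of this problem if it obeys $(\mathcal L1)$, both $D_L$ and $D_{L^*}$ lie in $H_0^1(\Omega)$, and

$$\langle Lu,\phi\rangle=\int_\Omega(A+K)\nabla u\cdot\nabla\phi,\qquad\langle L^*v,\phi\rangle=\int_\Omega(A-K)\nabla v\cdot\nabla\phi, \tag{7.1}$$

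$$\langle Lu,u\rangle\ge\int_\Omega A\nabla u\cdot\nabla u \tag{7.2}$$

for all $u$ in $D_L$, $v$ in $D_{L^*}$ and $\phi$ in $C_c^\infty(\Omega)$. Let $A_0$ be the self-adjoint Dirichlet operator corresponding to $K=0$.

**Theorem 7.1** *Assume (E1)–(E2) hold. Then realizations exist, and each of them obeys $(\mathcal L2)$ and has self-adjoint part $A_0$. In particular, for each realization and each $t>0$, (1.1) holds in trace norm with $R=A_0$, and the limits (6.2) are the eigenvalues of $A_0$.*

PROOF: Existence follows from Zhikov's method of approximation. Let $K_m$ be bounded skew matrices converging to $K$ in $L^2$. Let $G_m$ be the solution operator of $u-\operatorname{div}((A+K_m)\nabla u)=g$ in $H_0^1$. Both $G_m$ and $G_m^*$ are bounded from $L^2$ to $H_0^1$, uniformly in $m$. Along a subsequence, $G_mg\to Gg$ and $G_m^*g\to G^*g$ weakly in $H_0^1$ for every $g$.

The function $u=Gg$ solves the limiting equation in the sense of distributions, so $G$ is injective. Similarly $G^*g$ solves the equation with $-K$. By weak lower semicontinuity, $\|u\|^2+\int A\nabla u\cdot\nabla u\le\langle g,u\rangle$. Thus $G^{-1}-I$ is a realization.

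Now let $L$ be any realization. The right side of (7.2), extended by $\infty$ outside $H_0^1$, is l.s.c. on $L^2$. Hence $V$ is continuously imbedded in $H_0^1$, and $(\mathcal L2)$ holds. Suppose $R\psi=\lambda\psi$, let $\{\sigma_n\}$ have mean 0, and put $u_n=U_{\sigma_n}(\cdot)\psi$. From (7.1) and the density argument of lemma 3.1,

$$\langle u_n(t)-\psi,\phi\rangle+\int_0^t\!\int_\Omega(A+\sigma_nK)\nabla u_n\cdot\nabla\phi\,dx\,ds=0 .$$

By theorem 4.1, $u_n\to e^{-\lambda t}\psi$ in $X$, and hence in $L^2(0,\tau;H_0^1)$. Since $\int_0^t\sigma_ne^{-\lambda s}ds\to0$, the term containing $K$ disappears in the limit. Thus $\int A\nabla\psi\cdot\nabla\phi=\lambda\langle\psi,\phi\rangle$ for all $\phi$, that is, $A_0\psi=\lambda\psi$. This holds for an orthonormal basis of eigenvectors of $R$, so $R=A_0$.

As $\Omega$ is bounded, $e^{-tA_0}$ is of trace class for $t>0$. The remaining assertions follow from theorem 6.2. □

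Our second example shows that, even when $D_L\cap D_{L^*}$ is dense, $R$ need not be the Friedrichs extension of $\frac12(L+L^*)$. Let $\gamma>0$, and consider the linearized Korteweg–de Vries–Burgers operator in $L^2(0,1)$, defined on functions in $H^3(0,1)$ by

$$Lu=u'''-u'',\qquad u(0)=u'(1)=0,\quad u''(1)=\gamma u(1). \tag{7.3}$$

This operator is closed. Its adjoint is given on $H^3(0,1)$ by

$$L^*v=-v'''-v'',\qquad v(0)=v'(0)=0,\quad v''(1)+v'(1)+\gamma v(1)=0 .$$

**Theorem 7.2** *The operator (7.3) obeys $(\mathcal L1)$–$(\mathcal L2)$ and has defect $d(u)=\frac12u'(0)^2$. Its self-adjoint part is*

$$Ru=-u'',\qquad u(0)=0,\quad u'(1)+\gamma u(1)=0. \tag{7.4}$$

PROOF: Let $V_0=\{u\in H^1(0,1):u(0)=0\}$ and $r_0(u)=\int_0^1(u')^2+\gamma u(1)^2$. This is the closed form of the operator (7.4). Integration by parts gives

$$\langle Lu,u\rangle=r_0(u)+\tfrac12u'(0)^2,\qquad\langle L^*v,v\rangle=r_0(v)+\tfrac12v'(1)^2 .$$

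So $(\mathcal L1)$ holds, $V\subset V_0$ and $r\ge r_0$.

The first and second derivatives of a smooth function at the endpoints may be changed at will, keeping its endpoint values, by perturbations which are arbitrarily small in $H^1$. Hence $\{u\in D_L:u'(0)=0\}$ is dense in $V_0$. On this set $2f=r_0$, so $V=V_0$ and $r=r_0$. The imbedding of $V_0$ in $L^2$ is compact. □

Every function in $D_L\cap D_{L^*}$ vanishes at both endpoints, so the Friedrichs extension of $\frac12(L+L^*)$ is the Dirichlet operator. The products (1.1) converge instead, in trace norm, to the heat semigroup with the Robin condition in (7.4), a condition imposed by neither $L$ nor $L^*$. The limits (6.2) are the squares of the positive roots of $k\cos k+\gamma\sin k=0$. The eigenfunctions $\sin kx$ do not lie in $D_{L^*}$, so for this operator the infimum (6.3) is not attained when $\mu>\lambda_1$.

## References

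- Arlinskiĭ, Yu. and Tretter, C. (2020). Everything is possible for the domain intersection dom $T\,\cap$ dom $T^*$. *Adv. Math.*, 374:107383.
- Auchmuty, G. (2001). Variational principles for self-adjoint elliptic eigenproblems. In Gao, Ogden and Stavroulakis, editors, *Nonsmooth/Nonconvex Mechanics*. Kluwer, Dordrecht.
- Cachia, V. and Zagrebnov, V. A. (2001). Operator-norm convergence of the Trotter product formula for holomorphic semigroups. *J. Operator Theory*, 46:199–213.
- Chernoff, P. R. (1974). *Product Formulas, Nonlinear Semigroups, and Addition of Unbounded Operators*. Mem. Amer. Math. Soc., No. 140.
- ter Elst, A. F. M., Sauter, M. and Vogt, H. (2015). A generalisation of the form method for accretive forms and operators. *J. Funct. Anal.*, 269:705–744.
- Engel, K.-J. and Nagel, R. (2000). *One-Parameter Semigroups for Linear Evolution Equations*. Springer, New York.
- Fill, J. A. (1991). Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Ann. Appl. Probab.*, 1:62–87.
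- Kato, T. (1978). Trotter's product formula for an arbitrary pair of self-adjoint contraction semigroups. In Gohberg and Kac, editors, *Topics in Functional Analysis*, pages 185–195. Academic Press, New York.
- Kato, T. and Masuda, K. (1978). Trotter's product formula for nonlinear semigroups generated by the subdifferentials of convex functionals. *J. Math. Soc. Japan*, 30:169–178.
- Matolcsi, M. (2003). On the relation of closed forms and Trotter's product formula. *J. Funct. Anal.*, 205:401–413.
- Mattingly, J. C., Suidan, T. and Vanden-Eijnden, E. (2007). Simple systems with anomalous dissipation and energy cascade. *Comm. Math. Phys.*, 276:189–220.
- Neidhardt, H. and Zagrebnov, V. A. (1990). The Trotter–Kato product formula for Gibbs semigroups. *Comm. Math. Phys.*, 131:333–346.
- Simon, B. (1978). A canonical decomposition for quadratic forms with applications to monotone convergence theorems. *J. Funct. Anal.*, 28:377–385.
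- Simon, B. (2005). *Trace Ideals and Their Applications, 2nd edition*. Amer. Math. Soc., Providence.
- Stannat, W. (1999). *The Theory of Generalized Dirichlet Forms and Its Applications in Analysis and Stochastics*. Mem. Amer. Math. Soc., No. 678.
- Temam, R. (1997). *Infinite-Dimensional Dynamical Systems in Mechanics and Physics, 2nd edition*. Springer, New York.
- Trotter, H. F. (1959). On the product of semi-groups of operators. *Proc. Amer. Math. Soc.*, 10:545–551.
- Zhikov, V. V. (2004). Remarks on the uniqueness of a solution of the Dirichlet problem for second-order elliptic equations with lower-order terms. *Funct. Anal. Appl.*, 38:173–183.
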